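\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\top}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator{\opvec}{vec}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf With Many More Genes than Samples, the Poisson Lognormal Fit
Diverges and Is Governed by the Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

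\begin{document}
\maketitle

\begin{abstract}
The Poisson lognormal (PLN) model is a standard alternative to taking
logarithms of multivariate counts, and its variational estimator now comes
with Sandwich confidence intervals. In applications it is fitted to a subset
of the measured genes. We ask what happens to the estimate and the interval of
one gene when other genes are added. With $n$ samples and $p$ genes, we prove a
finite-sample bound showing that the estimated latent means tend to $-\infty$
at least as fast as $\log(p/n)$. This holds even for independent genes, and
for maximum likelihood as well. For fixed $n$ we find the limit points of the
variational estimator: its order is exactly $\log p$, and its leading term
depends on the counts of a gene only through the positions of their zeros. The
Sandwich standard error reduces to White's standard error for least squares.
In a comparison of groups, the variational objective has a local maximum whose
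intervals are asymptotically those of least squares on log counts, with an
explicit pseudo-count of order $1/(p\log p)$. This maximum is global when
zeros are rare. For large $n$ it can be beaten by fits that break the symmetry
between exchangeable samples.
\end{abstract}

\section{Introduction}

Tables of gene expression or species abundance contain many zeros. To analyze
them on the log scale one must first add a pseudo-count, and the conclusions
depend on its value. This is a main argument for modeling the counts directly
\citep{ohara}. The Poisson lognormal (PLN) model \citep{aitchison} does so
with a latent Gaussian vector, whose mean carries the covariate effects and
whose covariance carries the dependence between genes. It is usually fitted by
variational inference \citep{chiquet}.

\citet{bcm} derive a Sandwich variance for the variational estimator of the
regression coefficients. Their theory keeps the number $p$ of genes fixed. In
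their simulations, where $p\le n/5$, the error does not grow with $p$. In
their application, they keep $300$ of $14\,059$ genes to save memory. Since
all genes are fitted jointly, the interval reported for one gene depends on
which others were kept. What does this interval converge to as more genes are
included?

In Gaussian multivariate regression nothing would happen: whatever the
covariance matrix, the coefficients are estimated by least squares, gene by
gene. The PLN model behaves differently. When $p\gg n$, the unstructured
covariance lets the latent layer reproduce the whole table at little cost. To
reproduce a zero, it must send a latent value towards $-\infty$, and the
regression coefficients follow. We obtain three results.
\begin{itemize}
\item For any table, the variational and maximum likelihood estimators are
bounded above, on average, by least squares on log counts with a pseudo-count
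of order $(n/p)\log(p/n)$. They therefore diverge whenever $p/n\to\infty$,
however slowly (Theorem~\ref{thm:bound} and Corollary~\ref{cor:div}).
\item For fixed $n$, the limit points of the variational estimator divided by
$\log p$ solve a finite-dimensional problem on the patterns of zeros
(Theorem~\ref{thm:limit}). The Sandwich standard error reduces to that of
\citet{white} (Theorem~\ref{thm:sandwich}).
\item In a comparison of groups, one local solution is explicit. It is a log
transformation with a vanishing pseudo-count, and its Wald test of
differential expression becomes a test of equal proportions of zeros. We give
conditions under which this solution is global, and conditions under which it
is not (Theorems~\ref{thm:groups} and~\ref{thm:global}).
\end{itemize}
The exact limits are proved for fixed $n$ and for the variational estimator
only. None of our results is informative for $p\le n$, the range of the
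experiments of \citet{bcm}.

\paragraph*{Related works}
\citet{hall} study Gaussian variational estimation in a Poisson mixed model.
\citet{westling} treat variational estimators as M-estimators, which is the
basis of \citet{bcm}. \citet{stoehr} obtain valid PLN inference from a
composite likelihood. These theories concern a parameter of fixed dimension.
The closest high-dimensional result we know is that of \citet{cui}: when the
latent dimension is fixed, marginal maximum likelihood is consistent as $n$
and $p$ grow at polynomial rates, including for Poisson responses and for
$p\gg n$. We show that the conclusion is reversed when the covariance is left
unstructured. Such fits are used with $p>n$, for instance in the prediction
benchmark of \citet{agyapong}.

\citet{mullahy} and \citet{chen} show that least squares on $\log(Y+c)$
degenerates as $c\to0$ to a regression on the indicator of zero, and the
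latter also treat the $t$-statistic. There the analyst chooses $c$. What is
new here is that a correctly specified count model selects a vanishing $c$ by
itself. Asymptotics with fixed $n$ are in the spirit of \citet{hmn}. We borrow
two tools: the linearization of the log-determinant \citep{fazel}, and the
geodesic convexity of scatter estimation \citep{auderset,wiesel}.

\medskip
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:div} proves
divergence. Section~\ref{sec:limit} finds the limits of the estimator and of
its Sandwich variance, and Section~\ref{sec:groups} applies them to
differential expression. Two longer computations are in the appendices.

\paragraph*{Notations}
Samples are indexed by $i$ and genes by $j$. The \emph{columns} of
$n\times p$ matrices $Y,W,V,M$ are written $y_j,w_j,v_j,m_j\in\R^n$. The mean
of the entries of $v\in\R^n$ is $\bar v$. The canonical basis of $\R^n$ is
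$(e_l)$, and $\one=\sum_le_l$. We write $|\cdot|$ for the Euclidean and
Frobenius norms, $\|\cdot\|$ for the operator norm, and
$\|w\|_G=(w\tr Gw)^{1/2}$. For $y\in\mathbb N^n$, $T(y)=\sum_iy_i$ is the
total count and $\chi(y)\in\{0,1\}^n$ is the indicator of the zeros. Scalar
functions act entrywise. The positive constants $c,C$ may change from line to
line and never depend on $p$ or $j$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}
Independently for $i=1,\dots,n$, the PLN model draws
\[
Z_i\sim\mathcal N_p(B\tr x_i,\Sigma),\qquad
Y_{ij}\mid Z_i\sim\mathcal P(e^{Z_{ij}})\quad\text{independently over }j.
\]
The parameter is $\theta=(B,\Sigma)$, and there are no offsets. The design
$X$, with rows $x_i\tr$, is $n\times m$ of rank $m<n$, and its column space
contains $\one$. We set
\[
X^+=(X\tr X)^{-1}X\tr,\qquad P=I_n-XX^+,\qquad r=n-m.
\]
In a \emph{group design}, the columns of $X$ are the indicators of a partition
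of the samples into groups of sizes $n_1,\dots,n_m\ge2$. Then $B_{kj}$ is the
latent mean of gene $j$ in group $k$. All the experiments of \citet{bcm} use
such designs.

Let $\cS$ be the cone of symmetric matrices $G=PGP$ that are positive definite
on the range of $P$. Their determinants and inverses are taken on that range.

\subsection{Estimation by Variational Inference}
Let $d(y,a)=a-y-y\log(a/y)\ge0$, with $d(0,a)=a$. For $y\ge1$ and
$t=w-\log y$,
\begin{equation}\label{eq:d}
d(y,e^w)=y(e^t-1-t)\ge\max\{t_+^2/2,\ |t|-1\}.
\end{equation}
Given laws $q=(q_1,\dots,q_n)$ for the $Z_i$, the evidence lower bound (ELBO)
equals the saturated Poisson log-likelihood minus the \emph{deficit}
\[
\mathcal D(\theta,q)=\sum_{i,j}\E_q\,d(Y_{ij},e^{Z_{ij}})
+\sum_iKL\big(q_i\,\|\,\mathcal N_p(B\tr x_i,\Sigma)\big).
\]
Put $W=\E_qZ$ and $M=PW$. For fixed $q$, the deficit is minimized by the usual
M-step,
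\begin{equation}\label{eq:mstep}
\widehat B=X^+W,\qquad
\widehat\Sigma=\frac1n\Big(M\tr M+\sum_i\operatorname{Var}_{q}Z_i\Big).
\end{equation}
We call \emph{fit} any pair $(\widehat\theta,q)$ satisfying \eqref{eq:mstep}.
A maximum likelihood estimator, together with the conditional law of $Z$ given
$Y$, is a fit that minimizes $\mathcal D$ over all $q$. The \emph{variational
estimator} minimizes $\mathcal D$ over mean-field laws, under which the
$Z_{ij}$ are independent $\mathcal N(w_{ij},v_{ij})$.

For a mean-field fit, $\widehat\Sigma=\Diag(\bar v_j)+M\tr M/n$, and the
divergences sum to $\frac n2\log\det\widehat\Sigma-\frac12\sum_{ij}\log v_{ij}$.
By Sylvester's determinant identity, the deficit is
\begin{equation}\label{eq:F}
F(W,V)=\sum_jg_{y_j}(w_j,v_j)+\frac n2\log\det K,\qquad
K=P+\frac1n\sum_j\frac{m_jm_j\tr}{\bar v_j}\in\cS,
\end{equation}
where, with $a=\exp(w+v/2)$,
\begin{equation}\label{eq:g}
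g_y(w,v)=\sum_id(y_i,a_i)+\frac12\sum_iy_iv_i
+\frac12\sum_i\log\frac{\bar v}{v_i}.
\end{equation}
Each of these three sums is nonnegative. A gene without overdispersion can
drive $\widehat\Sigma_{jj}$ to zero. We therefore also allow $v_j=0$ provided
that $m_j=0$, and then read $m_jm_j\tr/\bar v_j$ and the last sum in
\eqref{eq:g} as zero. This does not change the infimum of $F$.

\section{Divergence of the Estimators}\label{sec:div}

The first term of \eqref{eq:F} involves $np$ counts, whereas the second
involves a matrix of size $n$. For $p\gg n$ it is thus cheap to make the first
term small. The next result makes no assumption on the distribution of $Y$.

\begin{theorem}[Finite-sample bound]\label{thm:bound}
Let $\tau=n/p\le1$, let $\bar Y>0$ be the mean of all counts, and set
\[
\delta_0=\frac\tau2\Big[3+\log\Big(1+
\frac{\bar Y(\bar Y+\log^2\tau)}{\tau^2}\Big)\Big].
\]
Some mean-field fit has deficit at most $np\delta_0$. The same is therefore
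true of the variational and maximum likelihood estimators, when they exist.
Moreover, any fit with deficit at most $np\delta$, where $0<\delta\le1/e$,
satisfies
\begin{equation}\label{eq:bound}
\frac1{np}\sum_{i,j}\big(w_{ij}-\log(Y_{ij}\vee\delta)\big)_+\le1.
\end{equation}
In a group design, it follows that
\[
\frac1p\sum_{j=1}^p\sum_{k=1}^m\frac{n_k}{n}
\Big(\widehat B_{kj}-\frac1{n_k}\sum_{i\in\text{group }k}
\log(Y_{ij}\vee\delta)\Big)_+\le1.
\]
\end{theorem}

\begin{proof}
Take $v_{ij}=\tau/\bar Y$ and $w_{ij}=\log(Y_{ij}\vee\tau)-v_{ij}/2$. Then
$\sum_jg_{y_j}\le\frac32np\tau$. Since $P\one=0$ and $\log^2y\le y$ for
$y\ge1$, we have $|M|^2\le np(\bar Y+\log^2\tau)$. Hence
$\Tr(K-P)\le n\bar Y(\bar Y+\log^2\tau)/\tau^2$. Concavity of the logarithm
gives $\log\det K\le n\log(1+\Tr(K-P)/n)$, and so $F\le np\delta_0$.

For a fit with deficit at most $np\delta$, Jensen's inequality gives
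\begin{equation}\label{eq:jensen}
\sum_{i,j}d_{ij}\le np\delta,\qquad d_{ij}=d(Y_{ij},e^{w_{ij}}).
\end{equation}
If $Y_{ij}=0$, then $(w_{ij}-\log\delta)_+\le d_{ij}/(e\delta)$, because
$t_+\le e^{t-1}$. If $Y_{ij}\ge1$, then \eqref{eq:d} gives
$(w_{ij}-\log Y_{ij})_+\le\sqrt{2d_{ij}}\le d_{ij}/(e\delta)+e\delta/2$. The
left side of \eqref{eq:bound} is thus at most $1/e+1/2$. Finally,
$\widehat B_{kj}$ is the mean of $w_{ij}$ over group $k$, and $t\mapsto t_+$
is convex.
\end{proof}

For instance, $n=20$, $p=20\,000$ and $\bar Y=100$ give $\delta_0<0.014$.

\begin{corollary}[Divergence under the model]\label{cor:div}
Let $Y$ follow the PLN model with a group design. Assume that
$|B^\star_{kj}|$ and $\Sigma^\star_{jj}$ are uniformly bounded, with arbitrary
correlations. Let $n\to\infty$ and $p/n\to\infty$, with $m$ fixed and each
$n_k/n$ bounded away from zero. Denote by $\pi_{kj}$ the probability of a zero
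for gene $j$ in group $k$. For any fits with deficit at most $2np\delta_0$ and
any $\eta>0$, all but $o_P(p)$ genes satisfy
\[
\frac{\widehat B_{kj}}{\log(p/n)}\le-\pi_{kj}+\eta\quad\text{for all }k,
\qquad
\frac{\widehat\Sigma_{jj}}{\log^2(p/n)}\ge
\sum_k\frac{n_k}n\pi_{kj}(1-\pi_{kj})-\eta.
\]
\end{corollary}

\begin{proof}
Let $\ell=\log(p/n)$. The $\pi_{kj}$ stay away from $0$ and $1$, and the
counts have bounded means and variances. Thus $\delta_0=O_P(\tau\ell)$. By
\eqref{eq:jensen} and the inequalities of Markov and Chebyshev, all but
$o_P(p)$ genes have the following properties:
$\sum_id_{ij}\le n\tau\ell^2$, $T(y_j)\le Cn$, and the frequency of zeros in
each group $k$ is within $n^{-1/4}$ of $\pi_{kj}$.

Consider such a gene. By Jensen's inequality, the mean of $w_{ij}$ over the
zeros of group $k$ is at most $\log(C\tau\ell^2)=-(1-o(1))\ell$. Its mean over
the positive counts of the group is $O(1)$, since
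$|w_{ij}|\le\log Y_{ij}+1+d_{ij}$ by \eqref{eq:d}. This proves the first
claim. For the second, $\widehat\Sigma_{jj}\ge|Pw_j|^2/n$, and the variance of
$w_{ij}$ within a group is at least the variance between these two classes.
\end{proof}

\begin{remark}
The parameter itself is easy to estimate. The statistic
$2\log\overline{Y}-\frac12\log\overline{Y(Y-1)}$, computed from gene $j$ in
group $k$, is $\sqrt n$-consistent for $B^\star_{kj}$ whatever $p$ is. In
contrast, for most genes, an interval centered at $\widehat B_{kj}$ needs a
length of order at least $\log(p/n)$ to contain $B^\star_{kj}$.
\end{remark}

\section{Limit of the Variational Estimator}\label{sec:limit}

From now on $X$ is fixed, $y_1,y_2,\dots$ is a sequence of genes, and the
model is fitted to the first $p$ of them. Call $y\in\mathbb N^n$
\emph{admissible} if the $x_i$ with $y_i>0$ span $\R^m$. In a group design,
this means that the gene is detected in every group. Without it, a coefficient
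would be $-\infty$ already for $p=1$.

\paragraph{Assumptions}
\begin{itemize}
\item[(A1)] Every $y_j$ is admissible.
\item[(A2)] There is a probability $\nu$ on $\mathbb N^n$ such that
$p^{-1}\#\{j\le p:y_j=y\}\to\nu(y)$ for all $y$, and
$p^{-1}\sum_{j\le p}T(y_j)\to\E_\nu T<\infty$. Moreover $\nu(\one+e_l)>0$ and
$\nu(\one-e_l)>0$ for all $l$.
\end{itemize}
By the ergodic theorem, these hold almost surely for PLN data with a group
design and stationary, ergodic, integrable columns, once the inadmissible
genes are discarded. This covers the simulation model of \citet{bcm}, with
independent Gaussian coefficients and a Toeplitz covariance.

\subsection{Profiled objective function}

We replace the $p\times p$ covariance between genes by an $n\times n$ matrix
between samples. For $K\in\cS$,
\[
\log\det K=\min_{G\in\cS}\{\Tr(GK)-\log\det G-r\}.
\]
The function in braces is strictly convex and is minimal at $G=K^{-1}$. Hence
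$F(W,V)$ is the minimum over $G\in\cS$ of
\[
\mathcal F(W,V,G)=\sum_j\Big[g_{y_j}(w_j,v_j)+\frac{\|w_j\|_G^2}{2\bar v_j}\Big]
+\frac n2(\Tr G-\log\det G-r).
\]
For fixed $G$ the genes decouple. Define
\begin{align}
f_y(G)&=\inf_{w,v}\Big\{g_y(w,v)+\frac{\|w\|_G^2}{2\bar v}\Big\},\label{eq:f}\\
\Psi_p(G)&=\sum_{j\le p}f_{y_j}(G)+\frac n2(\Tr G-\log\det G-r).\notag
\end{align}
The function $f_y$ is nonnegative, nondecreasing and concave on $\cS$, hence
continuous.

\begin{proposition}\label{prop:profile}
Under (A1), the infima of \eqref{eq:f} and of $\Psi_p$ are attained. Let $G$
be a global (resp.\ local) minimizer of $\Psi_p$, and let $(w_j,v_j)$ attain
$f_{y_j}(G)$ for each $j$. Then $G=K^{-1}$, and $(W,V)$ is a global (resp.\
local) minimizer of $F$. Every global minimizer of $F$ arises in this way.
\end{proposition}

We call such a fit \emph{associated} with $G$. It is a global (resp.\ local)
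maximizer of the ELBO.

\begin{proof}
Extend the objective in \eqref{eq:f} by $+\infty$ outside its domain. It is
then lower semicontinuous. On a sublevel set, the third sum in \eqref{eq:g}
gives $v_i\ge c\bar v$, and the second then bounds $\bar v$. It follows that
$Pw$ is bounded, and so are the $w_i$ with $y_i>0$. By admissibility $w$ is
bounded, so the infimum is attained. The function $\Psi_p$ is continuous with
compact sublevel sets, so it also attains its infimum.

The global statements follow by minimizing $\mathcal F$ in either order. Let
$G$ be a local minimizer of $\Psi_p$. The convex function
$\mathcal F(W,V,\cdot)$ lies above $\Psi_p$ and touches it at $G$, so
$G=K^{-1}$. Suppose that $(W',V')\to(W,V)$ along a sequence with
$F(W',V')<F(W,V)$. The terms of $K$ with $\bar v_j>0$ are continuous, and the
others can only increase. Thus $K'\succeq K-o(1)P$. Lower semicontinuity of
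the $g_{y_j}$ gives $\limsup\log\det K'\le\log\det K$, and hence $K'\to K$.
Eventually $F(W',V')\ge\Psi_p(K'^{-1})\ge\Psi_p(G)=F(W,V)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:res}
Let $(w,v)$ attain $f_y(G)$ and let $\rho=y-a$. Then $|\rho|^2\le T(y)\|G\|$.
If $\bar v>0$, then $\rho=Gw/\bar v$.
\end{lemma}

\begin{proof}
The first two sums in \eqref{eq:g} add up to $\sum_i(a_i-y_iw_i)$ plus a
constant. Differentiating in $w$ gives the last claim. For the first, move to
$(w+t\xi,v+ts\one)$, with $s>0$ and $t\downarrow0$. The third sum in
\eqref{eq:g} does not increase. The term $\|w\|_G^2/(2\bar v)$ is convex and
homogeneous of degree one, so it increases by at most $t\|\xi\|_G^2/(2s)$.
Optimality gives $\rho\tr\xi\le\frac s2\sum_ia_i+\|\xi\|_G^2/(2s)$ for all
$s>0$, that is, $\rho\tr\xi\le(\sum_ia_i)^{1/2}\|\xi\|_G$. The choice
$\xi=\pm\one$ shows that $\sum_ia_i=T(y)$, and the choice $\xi=\rho$ concludes.
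\end{proof}

\subsection{Contribution of one gene}

For admissible $y$ and $H\in\cS$, define
\begin{equation}\label{eq:u}
u(y,H)=\argmin\big\{\|u\|_H:\ u_i=0\text{ if }y_i>0,\quad
u_i\ge1\text{ if }y_i=0\big\}.
\end{equation}
By admissibility, $\|\cdot\|_H$ is a Euclidean norm on the vectors supported
by the zeros of $y$. The minimizer therefore exists and is unique. It depends
on $y$ only through $\chi(y)$.

We shall repeatedly use the following facts. As $g=g_y(w,v)\to0$, uniformly in
$y\ne0$,
\begin{equation}\label{eq:small}
\begin{gathered}
v_i=(1+o(1))\bar v,\qquad \bar v\le3g/T(y),\\
w_i=\log y_i+o(1)\ \text{ if }y_i>0,\qquad w_i\le\log g\ \text{ if }y_i=0.
\end{gathered}
\end{equation}
Indeed, $\sum_i\log(\bar v/v_i)$ is the sum of the nonnegative terms
$v_i/\bar v-1-\log(v_i/\bar v)$, which gives the first relation. The second
then follows from $\sum_iy_iv_i\le2g$, and the last two from
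$d(y_i,a_i)\le g$.

\begin{proposition}\label{prop:gene}
Let $0<\eps\le1/e$ and $L=\log(1/\eps)$.
\begin{itemize}
\item[(i)] For $H$ in a bounded subset of $\cS$ and all admissible $y$,
$f_y(\eps^2H)\le C\eps L\,T(y)$.
\item[(ii)] Fix an admissible $y$. Let $\eps\to0$ and $H_\eps\to H\in\cS$, and
write $u=u(y,H)$ and $T=T(y)$. If $(w,v)$ attains $f_y(\eps^2H_\eps)$, then
$w_i\to\log y_i$ whenever $y_i>0$, and
\[
\frac{f_y(\eps^2H_\eps)}{\eps L}\to\sqrt T\,\|u\|_H,\qquad
\frac wL\to-u,\qquad \frac{\bar v}{\eps L}\to\frac{\|u\|_H}{\sqrt T}.
\]
\item[(iii)] If all the $\one-e_l$ are admissible, there is $\eps_0>0$ such
that $\max_lf_{\one-e_l}(G)\ge c\,\eps L$ whenever $\eps\le\eps_0$ and
$\Tr G\ge\eps^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u'$ be feasible in \eqref{eq:u}. Take $v=t\one$ and
$w=\log(y\vee1)-Lu'-v/2$, and optimize over $t>0$. This gives
\begin{equation}\label{eq:upper}
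f_y(\eps^2H)\le n\eps+\eps\sqrt{T(y)}\,\|\log(y\vee1)-Lu'\|_H.
\end{equation}
As $|\log(y\vee1)|^2\le T(y)$, the choice $u'=\chi(y)$ proves (i).

For (ii), the choice $u'=u$ in \eqref{eq:upper} bounds the limit superior of
$f_y/(\eps L)$ by $\sqrt T\|u\|_H$. In particular \eqref{eq:small} applies,
with $g=O(\eps L)$. Put $t=\bar v/(\eps L)$ and $\tilde u=-w/L$. Then
$\tilde u_i\to0$ if $y_i>0$, $\liminf\tilde u_i\ge1$ if $y_i=0$, and
\[
\frac{f_y(\eps^2H_\eps)}{\eps L}\ge(1-o(1))\frac{Tt}2
+\frac{\|\tilde u\|_{H_\eps}^2}{2t}.
\]
So $t$ and $P\tilde u$ are bounded, and by admissibility so is $\tilde u$. At
any cluster point $(t,\tilde u)$, the vector $\tilde u$ is feasible in
\eqref{eq:u}, and
\[
\sqrt T\|u\|_H\ge\frac{Tt}2+\frac{\|\tilde u\|_H^2}{2t}
\ge\sqrt T\|\tilde u\|_H\ge\sqrt T\|u\|_H,
\]
where $0/0=0$. Equality throughout forces $\tilde u=u$ and
$t=\|u\|_H/\sqrt T$, and gives the limit of $f_y$.

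For (iii), by monotonicity we may assume that $G=\eps^2H$ with $\Tr H=1$.
Choose $l$ with $H_{ll}\ge1/n$, and let $y=\one-e_l$. Suppose that
$f_y(G)\le\eps L$, since otherwise we are done. For small $\eps$, uniformly in
$H$, \eqref{eq:small} gives $v_i\ge\bar v/2$, $w_l\le-L/2$, and $|w_i|\le1$
for $i\ne l$. Hence $\|w\|_H\ge L/(2\sqrt n)-\sqrt n$, and
$f_y(G)\ge\bar v/4+\eps^2\|w\|_H^2/(2\bar v)\ge\eps\|w\|_H/\sqrt2$.
\end{proof}

\subsection{Convergence}

From now on we set
\[
\eps=\frac1{p\log p},\qquad L=\log\frac1\eps\sim\log p,
\]
so that $p\eps L\to1$. The limiting objective on $\cS$ is
\[
\Phi(H)=\E_\nu\Big[\sqrt{T(y)}\,\|u(y,H)\|_H\Big]-\frac n2\log\det H.
\]

\begin{theorem}[Limit of the estimator]\label{thm:limit}
Assume (A1)--(A2).
\begin{itemize}
\item[(i)] If $G_p$ are global minimizers of $\Psi_p$, then $G_p/\eps^2$ stays
in a compact subset of $\cS$, and its cluster points minimize $\Phi$.
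\item[(ii)] Every strict local minimizer of $\Phi$ is the limit of
$G_p/\eps^2$ for some local minimizers $G_p$ of $\Psi_p$.
\item[(iii)] Let $G_p$ be local minimizers with $G_p/\eps^2\to H\in\cS$,
possibly along a subsequence, and put $u_j=u(y_j,H)$. For fixed $j$ and $j'$,
the associated fits satisfy $w_{ij}\to\log Y_{ij}$ whenever $Y_{ij}>0$, and
\[
\frac{w_j}{\log p}\to-u_j,\qquad
\frac{\widehat B_j}{\log p}\to-X^+u_j,\qquad
\frac{\widehat\Sigma_{jj'}}{\log^2p}\to\frac{u_j\tr Pu_{j'}}n.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Up to a constant that does not depend on $H$, $\Psi_p(\eps^2H)$ equals
\[
\Phi_p(H)=\sum_{j\le p}f_{y_j}(\eps^2H)+\frac n2\eps^2\Tr H-\frac n2\log\det H.
\]
Let $H_p\to H\in\cS$. Apply Proposition~\ref{prop:gene}(ii) to the finitely
many $y$ with $T(y)\le t$. By Proposition~\ref{prop:gene}(i) and (A2), the
other genes contribute at most $C\,\E_\nu[T;T>t]+o(1)$. Letting $t\to\infty$
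gives $\Phi_p(H_p)\to\Phi(H)$. So $\Phi_p\to\Phi$ locally uniformly.
Minimizing $\Phi_p$ over a small closed ball proves (ii).

For (i), only compactness remains to be shown. Let $s=(\Tr G_p)^{1/2}$ and
$s'=\min(s,\eps_0)$. Each $\one-e_l$ has a positive frequency, and the last
term of $\Psi_p$ is nonnegative. Proposition~\ref{prop:gene}(iii) thus gives
\[
cp\,s'\log(1/s')\le\sum_jf_{y_j}(G_p)\le\Psi_p(G_p)\le\Psi_p(\eps^2P)=O(\log p).
\]
Hence $s=s'\le p^{-1/2}$ for large $p$, and the left side is at least
$cs/(2\eps)$. With $H_p=G_p/\eps^2$ we obtain
\[
\frac c2\sqrt{\Tr H_p}-\frac n2\log\det H_p\le\Phi_p(H_p)\le\Phi_p(P)=O(1),
\]
which confines $H_p$ to a compact subset of $\cS$. Claim (iii) follows from
Proposition~\ref{prop:gene}(ii) and \eqref{eq:mstep}.
\end{proof}

\begin{remark}
In a group design, the variational estimator therefore obeys a dichotomy. If
gene $j$ has no zero in group $k$, then $\widehat B_{kj}$ converges to the
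mean of its log counts. If it has at least one, then
$-C\log p\le\widehat B_{kj}\le-c\log p$ for large $p$.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:limit}(iii), Lemma~\ref{lem:res} gives
$\max_{j\le p}|y_j-a_j|\to0$. In a group design, for large $p$, the boundary
value $v_j=0$ can thus occur only for genes that are constant within every
group. If these are discarded, $\widehat\Sigma$ is positive definite.
\end{remark}

\subsection{Sandwich variance}

Let $\rho_{ij}=Y_{ij}-a_{ij}$, and let $\rho_{i\cdot}\in\R^p$ be the residuals
of sample $i$. The estimator of the variance of $\opvec\widehat B$ proposed by
\citet{bcm} is
\begin{equation}\label{eq:sand}
\begin{aligned}
\widehat{\mathbb V}&=\mathcal C^{-1}\Big(\sum_i\rho_{i\cdot}\rho_{i\cdot}\tr
\otimes x_ix_i\tr\Big)\mathcal C^{-1},\\
\mathcal C&=\sum_i\Big(\frac{M\tr M}n+\Diag(\lambda_{ij}^{-1})_{j\le p}\Big)^{-1}
\otimes x_ix_i\tr,
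\end{aligned}
\end{equation}
where
\[
\lambda_{ij}^{-1}=\bar v_j+\frac1{a_{ij}}
+\frac{v_{ij}^2}{1+v_{ij}\big(a_{ij}+(\widehat\Sigma^{-1})_{jj}\big)}.
\]
The last term is read as zero if $v_j=0$, and $\widehat\Sigma$ is then
inverted on the other genes. For a contrast $b\in\R^m$, let
$\widehat{\se}_{b,j}$ be the resulting standard error of $b\tr\widehat B_j$.
White's standard error for the least squares regression of $w\in\R^n$ on $X$
is the seminorm
\[
\se_b(w)=\Big(\sum_i(b\tr X^+e_i)^2(Pw)_i^2\Big)^{1/2}.
\]

\begin{theorem}[Limit of the Sandwich]\label{thm:sandwich}
In the setting of Theorem~\ref{thm:limit}(iii), for every $b\in\R^m$,
\[
\max_{j\le p}\big|\widehat{\se}_{b,j}-\se_b(w_j)\big|
=O\Big(\frac{\log p}{\sqrt p}\Big).
\]
In particular, for fixed $j$ with $\se_b(u_j)>0$, the Wald statistic
$b\tr\widehat B_j/\widehat{\se}_{b,j}$ converges to
$-b\tr X^+u_j/\se_b(u_j)$.
\end{theorem}

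The proof is in Appendix~\ref{app:sand}. Two genes with their zeros in the
same samples thus have the same limiting Wald statistic, whatever their
positive counts are.

\section{Application to Differential Expression}\label{sec:groups}

Throughout this section we consider a group design and assume (A1)--(A2). We
also assume that $\nu$ is invariant under permutations of the samples within
each group, as it is under the PLN model. Let $\widehat\pi_{kj}<1$ be the
frequency of zeros of gene $j$ in group $k$. Let $P_k$ be the centering
projector of group $k$, so that $P=\sum_kP_k$.

\subsection{The implicit log transformation}

For a pattern $\chi\in\{0,1\}^n$, put $\omega_\chi=\E_\nu[\sqrt T;\chi(y)=\chi]$.
Replacing $u(y,H)$ by the feasible point $\chi(y)$ gives
\[
\Phi^\circ(H)=\sum_\chi\omega_\chi\|\chi\|_H-\frac n2\log\det H\ \ge\ \Phi(H).
\]
Let $\cU$ be the open cone of all $H\in\cS$ such that $(H\chi)_i>0$ for every
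admissible pattern $\chi$ and every $i$ with $\chi_i=1$. The optimality
conditions of \eqref{eq:u} show that $u(y,H)=\chi(y)$ on $\cU$. So
$\Phi=\Phi^\circ$ on $\cU$.

\begin{proposition}\label{prop:sym}
The function $\Phi^\circ$ has a unique minimizer $H^\circ$. It has the form
$\sum_kh_kP_k$ with $h_k>0$, belongs to $\cU$, and is a strict local minimizer
of $\Phi$.
\end{proposition}

\begin{proof}
A minimizer exists because all $\omega_{e_l}$ are positive and
$\sum_l\|e_l\|_H\ge\sqrt{\Tr H}$. Join two minimizers by the geodesic
$H_t=H_0^{1/2}e^{tA}H_0^{1/2}$, $t\in[0,1]$, where $A=PAP$ is symmetric. Then
$\log\det H_t$ is affine in $t$. Each $\|\chi\|_{H_t}^2$ is a nonnegative
combination of exponentials, so $\|\chi\|_{H_t}$ is log-convex or zero. Hence
$\Phi^\circ(H_t)$ is convex, and therefore constant. This forces every
$\|e_l\|_{H_t}$ to be affine. A positive affine log-convex function is
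constant. Differentiating $\|e_l\|^2_{H_t}$ twice then gives $AH_0^{1/2}e_l=0$
for all $l$, so $A=0$.

By uniqueness, $H^\circ$ is invariant under permutations within groups. As
$H^\circ X=0$, it equals $\sum_kh_kP_k$. If $i$ is a zero of $\chi$ in group
$k$, then $(H^\circ\chi)_i$ is $h_k$ times the frequency of positive counts in
that group, which is positive. Thus $H^\circ\in\cU$, where $\Phi=\Phi^\circ$.
\end{proof}

\begin{theorem}[Implicit pseudo-count]\label{thm:groups}
There are local minimizers $G_p$ of $\Psi_p$ with $G_p/\eps^2\to H^\circ$. For
any such sequence, the associated local maximizers of the ELBO satisfy, for
each fixed gene $j$ and each sample $i$ in group $k$,
\begin{equation}\label{eq:pseudo}
w_{ij}=\log\Big(Y_{ij}+\frac{\kappa_{kj}}{p\log p}\Big)+o(1),\qquad
\kappa_{kj}=\frac{h_k(1-\widehat\pi_{kj})\sqrt{T(y_j)}}
{\big(\sum_lh_ln_l\widehat\pi_{lj}(1-\widehat\pi_{lj})\big)^{1/2}},
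\end{equation}
with $\kappa_{kj}=0$ if the gene has no zero. Consequently:
\begin{itemize}
\item[(i)] The endpoints of every Sandwich interval for gene $j$ are within
$o(1)$ of those of White's least squares interval for the transformed counts
in \eqref{eq:pseudo}.
\item[(ii)] If the gene has a zero in group $k$ or $k'$, the Wald statistic
for $B_{kj}-B_{k'j}$ converges to
\[
\frac{\widehat\pi_{k'j}-\widehat\pi_{kj}}
{\sqrt{\widehat\pi_{kj}(1-\widehat\pi_{kj})/n_k
+\widehat\pi_{k'j}(1-\widehat\pi_{k'j})/n_{k'}}}.
\]
\item[(iii)] If the gene has at least four zeros in group $k$, both endpoints
of the $95\%$ Sandwich interval for $B_{kj}$ tend to $-\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Existence follows from Proposition~\ref{prop:sym} and
Theorem~\ref{thm:limit}(ii). For $Y_{ij}>0$, \eqref{eq:pseudo} is part of
Theorem~\ref{thm:limit}(iii). Let $Y_{ij}=0$ and $\chi=\chi(y_j)$. By
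Proposition~\ref{prop:gene}(ii), $w_j/L\to-\chi$ and
$\bar v_j\sim\eps L\|\chi\|_{H^\circ}/\sqrt{T(y_j)}>0$. Lemma~\ref{lem:res}
then gives
\[
\frac{a_{ij}}\eps=-\frac{(G_pw_j)_i}{\eps\bar v_j}\longrightarrow
\frac{(H^\circ\chi)_i\sqrt{T(y_j)}}{\|\chi\|_{H^\circ}}=\kappa_{kj}>0.
\]
Since $w_{ij}=\log a_{ij}+o(1)$, this proves \eqref{eq:pseudo}. Claims (i) and
(ii) follow from $\widehat B_j=X^+w_j$ and Theorem~\ref{thm:sandwich}. In
(iii), the upper endpoint divided by $\log p$ tends to
$-\widehat\pi_{kj}+1.96\{\widehat\pi_{kj}(1-\widehat\pi_{kj})/n_k\}^{1/2}$.
This is negative when $n_k\widehat\pi_{kj}\ge4>1.96^2$.
\end{proof}

For example, a gene with counts $(0,20,20)$ in one group and $(1,1,1)$ in
another is eventually estimated to be less expressed in the first group, by an
amount that grows without bound.

\subsection{Global optimality}

\begin{theorem}[Rare zeros and symmetry breaking]\label{thm:global}\leavevmode
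\begin{itemize}
\item[(i)] Given $X$ and $A\ge1$, there is $\eta>0$ with the following
property. Let $\omega=\min_l\omega_{e_l}$. Suppose that
$\omega_{e_l}\le A\omega$ for all $l$, and that $\omega_\chi\le\eta\omega$ for
all patterns with two or more zeros. Then $H^\circ$ is the unique minimizer of
$\Phi$, and Theorem~\ref{thm:groups} applies to every sequence of global
maximizers of the ELBO.
\item[(ii)] Let $X=\one$. Let $\nu$ be the law of $n$ independent draws from a
fixed distribution with support $\mathbb N$ and finite mean, conditioned on
being admissible. For all large $n$, no minimizer of $\Phi$ is invariant under
permutations of the samples. For such $n$ and all large $p$, the local
maximizers of Theorem~\ref{thm:groups} are not global.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:break}. For (i), multiplying all
weights by a constant only rescales the minimizers, so we may take $\omega=1$.
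Suppose that the claim fails along a sequence $\eta\to0$, and pass to a
subsequence on which the $\omega_{e_l}$ converge. A gene whose only zero is at
$l$ has $u(y,H)=e_l$. Hence $\Phi(H)\ge\sqrt{\Tr H}-\frac n2\log\det H$, while
$\Phi(P)$ is bounded. The minimizers of $\Phi$ thus stay in a compact set.

Along the sequence, $\Phi$ converges locally uniformly to a function of the
form $\Phi^\circ$, with weight only on patterns with a single zero. By the
proof of Proposition~\ref{prop:sym}, this function has a unique minimizer,
which lies in $\cU$. So eventually every minimizer $H$ of $\Phi$ lies in
$\cU$. Then $\Phi^\circ(H)=\Phi(H)\le\Phi(H^\circ)=\Phi^\circ(H^\circ)$, which
gives $H=H^\circ$, a contradiction. The last claim follows from
Theorem~\ref{thm:limit}(i) and Proposition~\ref{prop:profile}.
\end{proof}

\begin{remark}
Suppose that, before inadmissible genes are discarded, the counts are
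independent and identically distributed, and vanish with probability $\pi$.
Then one can take $A=1$, and $\omega_\chi\le(\pi/(1-\pi))^{z-1}\omega$ for a
pattern with $z\ge1$ zeros. Part (i) thus applies to the PLN model with
$\Sigma^\star=\sigma^2I_p$ and $B^\star_{kj}=\mu$, for every large enough
$\mu$.
\end{remark}

\begin{remark}
Symmetry breaking does not slow the divergence. Theorems~\ref{thm:limit}
and~\ref{thm:sandwich} still describe the global maximizers, and
$u(y,H)\ge\chi(y)$ for every $H$.
\end{remark}

\appendix

\section{Derivation of the Sandwich Limit}\label{app:sand}

We prove Theorem~\ref{thm:sandwich}, writing $G=G_p$. Define $m\times p$
matrices $\beta^{(i)}$ by
$\opvec\beta^{(i)}=\mathcal C^{-1}(\rho_{i\cdot}\otimes x_i)$. By
\eqref{eq:sand}, $\widehat{\se}_{b,j}^{\,2}=\sum_i(b\tr\beta_j^{(i)})^2$. By
the triangle inequality in $\R^n$, it suffices to show that, for each $i$,
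\begin{equation}\label{eq:goal}
\max_{j\le p}\big|\beta^{(i)}_j-M_{ij}X^+e_i\big|=O(\log p/\sqrt p).
\end{equation}

\paragraph{Uniform bounds}
The Ces\`aro means of $T(y_j)$ converge, so $\max_{j\le p}T(y_j)=o(p)$.
Proposition~\ref{prop:gene}(i) gives $f_{y_j}(G)\le C\eps LT(y_j)=o(1)$,
uniformly in $j\le p$. By \eqref{eq:small}, for large $p$ we have
$\bar v_j\le C\eps L$, and $\lambda_{lj}\ge1/3$ whenever $Y_{lj}>0$. Next,
$c\eps^2|m_j|^2\le\|w_j\|_G^2\le2\bar v_jf_{y_j}(G)$, so
$|m_j|^2\le CL^2T(y_j)$. Together with Lemma~\ref{lem:res}, this yields
\begin{equation}\label{eq:norms}
|M|^2\le CpL^2,\qquad\sum_{i,j}\rho_{ij}^2\le Cp\eps^2.
\end{equation}
Lemma~\ref{lem:res} and $G=K^{-1}$ also give the exact identity
\begin{equation}\label{eq:MR}
\sum_jm_j\rho_j\tr=\sum_{j:\bar v_j>0}\frac{m_jm_j\tr}{\bar v_j}\,G
=n(K-P)G=n(P-G).
\end{equation}

\paragraph{An exact decomposition}
For a positive definite $\Delta$ and $z\in\R^p$, the Woodbury identity reads
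\[
z\tr\Big(\Delta+\frac{M\tr M}n\Big)^{-1}z
=\min_{\zeta\in\R^n}\big\{\|z-M\tr\zeta\|_{\Delta^{-1}}^2+n|\zeta|^2\big\}.
\]
The minimum is attained in the range of $P$. Apply this to each of the $n$
terms of $\mathcal C$, and stack the vectors $\zeta$ as the rows of a matrix
$\Gamma$. With $\Lambda_j=\Diag(\lambda_{1j},\dots,\lambda_{nj})$, we get
\[
(\opvec\beta)\tr\mathcal C\opvec\beta
=\min_{\Gamma=\Gamma P}\Big\{\sum_j\|X\beta_j-\Gamma m_j\|_{\Lambda_j}^2
+n|\Gamma|^2\Big\}.
\]
The matrix $\beta^{(i)}$ minimizes half of this quantity minus
$\sum_j\rho_{ij}x_i\tr\beta_j$. Change variables by
\[
\Gamma=X\alpha+N,\qquad\beta_j=\alpha m_j+\gamma_j,
\]
where $\alpha=X^+\Gamma=\alpha P$ and $N=P\Gamma=PNP$. By \eqref{eq:MR}, the
joint objective splits as
\[
\Big[\frac n2|X\alpha|^2-n\,x_i\tr\alpha(P-G)e_i\Big]
+\Big[\frac12Q(\gamma,N)-\sum_j\rho_{ij}x_i\tr\gamma_j\Big],
\]
where $Q(\gamma,N)=\sum_j\|X\gamma_j-Nm_j\|_{\Lambda_j}^2+n|N|^2$. The first
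bracket is minimal at $\alpha=X^+e_ie_i\tr(P-G)$. Therefore
\begin{equation}\label{eq:beta}
\beta_j^{(i)}=\big(M_{ij}-(Gm_j)_i\big)X^+e_i+\gamma_j.
\end{equation}
At the minimum of the second bracket, \eqref{eq:norms} gives
\begin{equation}\label{eq:Q}
Q=\sum_j\rho_{ij}x_i\tr\gamma_j\le C\eps\sqrt p\,|\gamma|.
\end{equation}

\paragraph{Control of the remainder}
Let $J$ be the set of $j\le p$ such that $y_j=\one+e_l$ for some $l$. For
these genes $m_j=(\log2)Pe_l+o(1)$ uniformly, by \eqref{eq:small}. So (A2)
gives $\sum_{j\in J}m_jm_j\tr\succeq cpP$. These genes also have
$\Lambda_j\succeq I_n/3$, and $X\gamma_j$ is orthogonal to $Nm_j$. Hence
\[
Q\ge\frac13\sum_{j\in J}|Nm_j|^2\ge cp|N|^2.
\]
Now consider any gene. It is admissible, and there are finitely many patterns
of zeros. Thus
\[
|\gamma_j|^2\le C\sum_{l:Y_{lj}>0}(x_l\tr\gamma_j)^2
\le C\big(\|X\gamma_j-Nm_j\|_{\Lambda_j}^2+|N|^2|m_j|^2\big).
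\]
Summing over $j$ and using \eqref{eq:norms} gives $|\gamma|^2\le CL^2Q$. With
\eqref{eq:Q}, this yields $|\gamma|\le CL^2\eps\sqrt p=O(\log p/\sqrt p)$.
Finally, $|Gm_j|\le C\eps^2L\sqrt p$ is of smaller order. So \eqref{eq:beta}
proves \eqref{eq:goal}. \qed

\section{Symmetry Breaking}\label{app:break}

We prove Theorem~\ref{thm:global}(ii). The idea is that a zero count is fitted
well by any very negative latent value. The fit can use this freedom to create
a linear relation between samples that holds for nearly all genes, which
lowers the determinant in \eqref{eq:F}.

Let $\pi\in(0,1)$ be the probability of a zero, and put
$\phi(H)=\E[\sqrt T\,\|u(y,H)\|_H]$. The expectation is over $n$ independent
counts, and $y=0$ contributes nothing. Conditioning on admissibility only
multiplies $\phi$ by a constant. So, up to a term that does not depend on $H$,
\begin{equation}\label{eq:scale}
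\min_{s>0}\Phi(s^2H)=nr\log\phi(H)-\frac n2\log\det H.
\end{equation}
The permutation-invariant elements of $\cS$ are the multiples of $P$. It is
therefore enough to find $H$ at which \eqref{eq:scale} is smaller than at $P$.
In the rest of this appendix, constants do not depend on $n$.

Take disjoint sets $I$ and $I'$ of $k=\lfloor n/2\rfloor$ samples each, and let
\[
\xi=\sum_{i\in I}e_i-\sum_{i\in I'}e_i,\qquad t=(1-\pi)^{-k/4},\qquad
H=P+t^2\xi\xi\tr.
\]
Then $\log\det H\ge2\log t\ge cn$. Let $\chi=\chi(y)$, and let $z$ and $z'$ be
the numbers of zeros in $I$ and $I'$. If both are positive, multiply $\chi$ by
$\max(z,z')/\min(z,z')$ on the set with fewer zeros. The resulting vector $u'$
is feasible in \eqref{eq:u}, satisfies $\xi\tr u'=0$, and has
$|u'-\chi|^2=(z-z')^2/\min(z,z')$. If $zz'=0$, keep $u'=\chi$. In both cases
\[
\|u(y,H)\|_H\le|P\chi|+R,\qquad
R=\begin{cases}|z-z'|/\sqrt{\min(z,z')}&\text{if }zz'>0,\\
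tn&\text{otherwise.}\end{cases}
\]
The variables $z$ and $z'$ are independent binomials with parameters
$(k,\pi)$. By Hoeffding's inequality,
\[
\E R^2\le\frac{\E(z-z')^2}{\pi k/2}
+n^2\,\mathbb P\big(\min(z,z')<\pi k/2\big)+2t^2n^2(1-\pi)^k=O(1).
\]
Since $P\in\cU$, we have $\phi(P)=\E[\sqrt T|P\chi|]$, and this is at least
$cn$ by the law of large numbers. The Cauchy--Schwarz inequality gives
$\phi(H)\le\phi(P)+O(\sqrt n)$. Replacing $P$ by $H$ therefore changes
\eqref{eq:scale} by at most $Cn^{3/2}-cn^2$, which is negative for large $n$.

In particular, $H^\circ$ does not minimize $\Phi$. By
Theorem~\ref{thm:limit}(i) and Proposition~\ref{prop:profile}, fits with
$G_p/\eps^2\to H^\circ$ can be global maximizers for only finitely many $p$.
\qed

\end{document}
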